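# Large Learning Rates in Adam Prevent Memorization in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one-dimensional data, a large learning rate keeps stochastic gradient descent (SGD) away from the empirical optimal score of denoising score matching. The flatness argument behind this fact breaks down in high dimension, where one rarely firing neuron per training point stores the whole sample at a bounded cost in sharpness. We show that Adam closes this loophole. We consider two-layer ReLU networks of any width, with noise conditioning and with all weights trained, on dequantized data. Suppose that Adam's second-moment memory is long and that the weights stay bounded. Then, on average along the nonlinear trajectory, the network is close to a subnetwork with $O(B/\eta^2)$ neurons, where $\eta$ is the learning rate and $B$ the batch size. Beyond a polynomial sample size, the network therefore reconstructs only a small fraction of its training points, and it cannot fit them appreciably better than the true score does. If it fits them equally well, the subnetwork has learned the true score. No penalty, linearization or small-step limit is used.

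## 1 Introduction

Diffusion models are trained by denoising score matching (Vincent, 2011). The exact minimizer of this objective generates copies of the training data (Li et al., 2024), and trained models sometimes do so too (Carlini et al., 2023). It is therefore important to know which features of training keep a model away from that minimizer.

Wu et al. (2025) identified the learning rate as one such feature. For one-dimensional data and two-layer ReLU networks, they proved that a linearly stable minimum of SGD cannot have arbitrarily small excess risk unless the learning rate is small. They left open the multivariate case, the roles of the sample size $n$ and the dimension $d$, and the quality of the learned score. Marion and Wu (2026) later observed, in models trained with Adam, that the learning rate and the batch size act along the trajectory rather than at convergence, and asked for a theory of this effect.

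The multivariate case has a real obstacle. In high dimension, each training point can be cut off from the others by a hyperplane and stored in a neuron of its own. Such a neuron fires with probability $1/n$, and SGD charges it in proportion to this probability. The total charge for storing all $n$ points is thus independent of $n$ (Wen et al., 2023; Liang et al., 2025a).

**Contributions.** We prove that Adam charges a neuron in proportion to the *square root* of its firing probability, and that the learning rate caps the total charge. Storing $n$ points then costs $\sqrt n$. This restores the protective effect of the learning rate in all dimensions.

**Theorem 1** (informal). *Train a two-layer ReLU denoiser of any width on $n$ dequantized points of $\mathbb R^d$, using Adam with learning rate $\eta$, batch size $B$, and $\beta_2$ close enough to one. Suppose that the weights stay bounded and that the run does no worse on average than the zero network. For a fixed noise schedule, dequantization level and $\beta_1$, let $K\asymp B/(\eta^2\sqrt d)$. On average over a long enough run:*

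1. *the network is within $\varepsilon$ of a subnetwork with $O(K/\varepsilon)$ neurons;*
2. *if a noisy observation leaves of order $d$ nats of uncertainty about a fresh point, the fraction of training points that the network reconstructs is $\tilde O(\sqrt{K/n})+e^{-\Omega(d)}$;*
3. *the training risk is at least that of the true score minus $\tilde O(\sqrt{Kd/n})$, and if it is at most that of the true score, a pruned network has population excess risk $\tilde O(\sqrt{Kd/n})$.*

The precise statements are Theorems 4, 5 and 6. They allow any initialization, including a network that has already memorized the sample. They do not assert that Adam succeeds in fitting the data. The condition on $\beta_2$ is also stronger than what default settings usually provide.

## 2 Related work

**Large learning rates and minima stability.** Mulayoff et al. (2021) and Qiao et al. (2024) turned the stability of a minimum into a smoothness bound for univariate networks, and Wu et al. (2025) brought this approach to score matching. For multivariate regression, Liang et al. (2025a,b) showed that flat solutions suffer from a curse of dimensionality, caused by rarely firing neurons. Our Proposition 7 adapts their construction and that of Wen et al. (2023).

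**Implicit bias of Adam.** The closest work is Li et al. (2025), refined by Zhang et al. (2026). Under label noise, near a manifold of minimizers and in the limit $\eta\to0$, they show that Adam reduces the sum of the square roots of the diagonal entries of the Hessian. They derive an $\ell_{1/2}$ bias for diagonal linear networks. The square-root functional is theirs. We show that a version of it is *bounded* at a fixed learning rate, with no manifold or smoothness assumption, and we derive statistical consequences for ReLU networks.

Our scalar identity is the usual regret computation for Adam (Kingma and Ba, 2015) read in the opposite direction, in the spirit of the fluctuation-dissipation relations of Yaida (2019). Cohen et al. (2022) study the stability of Adam with a frozen preconditioner. Neuron death under Adam is documented by Yaguchi et al. (2018) and Dufort-Labbé et al. (2024). Liang et al. (2026) prove a collapse of the effective width for noisy SGD with weight decay, with a bound that depends on the training set.

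**Memorization in diffusion models.** Bonnaire et al. (2025) and Favero et al. (2025) explain the absence of memorization by early stopping. Farghly et al. (2025) give generalization bounds based on algorithmic stability. Our bounds do not deteriorate with the training time. The passage from pruning to generalization follows the compression approach of Arora et al. (2018).

## 3 Denoising score matching on dequantized data

**Training examples.** Let $x_1,\dots,x_n$ be i.i.d. with law $p_{\rm true}$ on $[-1,1]^d$. To build an example from a point $x$, draw a noise level $s\in\mathbb R$ from a fixed law and, independently, two standard Gaussian vectors $\zeta,\xi$. The observation and the target are
$$Y=\mu_s x+\sigma_s\zeta,\qquad Z=\alpha_s x+\gamma_s Y+\kappa_s\xi. \tag{1}$$
The coefficients are bounded functions of $s$, with $|\alpha_s|\le1$, $\kappa_s\ge\kappa>0$, and $\sigma_s\ge\sigma$ for some $\sigma\in[0,1]$.

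This is ordinary denoising score matching when each point receives a small fresh jitter, as in Gaussian dequantization or when latents are sampled from an encoder. Indeed, let $X=x+h\xi'$ and $Y=\mu_sX+\tilde\sigma_s\zeta'$, with $\mu_s\in[0,1]$ and $\tilde\sigma_s\ge h>0$, and take $Z=X$. Gaussian conditioning gives (1) with
$$\sigma_s^2=\mu_s^2h^2+\tilde\sigma_s^2,\qquad \alpha_s=\frac{\tilde\sigma_s^2}{\sigma_s^2}\ge\frac12,\qquad \gamma_s=\frac{\mu_sh^2}{\sigma_s^2},\qquad \kappa_s=\frac{h\tilde\sigma_s}{\sigma_s}\ge\frac h{\sqrt2}.$$
Noise and score targets are linear combinations of $X$ and $Y$. On a compact range of positive noise levels they also have the form (1), up to a constant factor. The jitter alone does not prevent memorization (Proposition 7).

**Risks.** We write $\mathbb P_n,\mathbb E_n$ when $x$ is uniform on the sample, and $\mathbb P,\mathbb E$ when $x\sim p_{\rm true}$. The Euclidean norm is $|\cdot|$. Let $V=\alpha_sx$. A predictor $f$ of $Z$ defines an estimate $F=f-\gamma_sY$ of $V$, and its training risk is
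$$\mathcal R_n(f)=\frac1d\,\mathbb E_n|f-Z|^2=\frac1d\,\mathbb E_n|F-V|^2+\mathbb E\kappa_s^2 .$$
The best population estimate is $F^\circ=\mathbb E[V\mid s,Y]$, which determines the true score by Tweedie's formula. Let $\mathcal R_n^\circ$ be the training risk of the corresponding predictor. The population excess risk of $F$ is $\mathcal E(F)=\frac1d\mathbb E|F-F^\circ|^2$.

**The memorization problem.** Fix a radius $r>0$ and a set $I$ of noise levels of positive probability, and put $r'=r\,\mathbb P(s\in I)$. The fraction of the training set that $F$ reconstructs from noisy observations is
$$\mathrm{Rec}(F)=\mathbb P_n\big(\|F-V\|_1\le rd\ \big|\ s\in I\big).$$
Reconstruction indicates memorization when it is out of reach for fresh points. We quantify this by a number $\chi>0$ such that
$$\mathbb E\Big[\sup_{z\in\mathbb R^d}\mathbb P\big(\|z-V\|_1\le3rd\ \big|\ s,Y\big)\ \Big|\ s\in I\Big]\le e^{-2\chi}. \tag{2}$$

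## 4 Network class and training algorithm

**Model.** The input is $U=(Y,e(s),1)\in\mathbb R^{d'}$, where $e$ is any bounded embedding of the noise level, possibly empty. The network is
$$f_\theta(U)=\sum_{j=1}^m a_j\,\phi(w_j\cdot U),\qquad a_j\in\mathbb R^d,\ w_j\in\mathbb R^{d'},$$
with $\phi(z)=\max(z,0)$ and $\phi'(0)=0$. All $N=m(d+d')$ weights are trained.

**Training.** At step $t$, draw $B$ independent examples from $\mathbb P_n$. Let $g_t$ be the gradient at $\theta_t$ of $\frac1{Bd}\sum_b|f_\theta(U_b)-Z_b|^2$. Adam updates each coordinate by
$$\begin{aligned}\bar g_t&=\beta_1\bar g_{t-1}+(1-\beta_1)g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\ \lambda_t&=\sqrt{v_t}+\epsilon, & \theta_{t+1}&=\theta_t-\eta\,\bar g_t/\lambda_t,\end{aligned} \tag{3}$$
where $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon>0$. We omit the bias corrections, and allow arbitrary initial moments $\bar g_0$ and $v_0\ge0$.

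**Boundedness.** Wu et al. (2025) confine the outer weights to a box and assume that the constraint is inactive. We fix $D>0$, start anywhere in $[-D,D]^N$, and add an overflow guard: if an update would take a weight out of $[-D,D]$, its neuron is set to zero for good. All results hold for this algorithm with no assumption on the trajectory.

The guarded algorithm coincides with plain Adam until the first overflow. Thus the results also say that *plain Adam either leaves the box or satisfies the stated bounds*. Since the width is arbitrary, the box does not restrict the functions that can be represented.

**Hyperparameters.** Let $\delta=\sqrt{1-\beta_2}$ and $\bar\eta=(1-\beta_1)\eta$. We assume throughout that
$$\beta_1^2\le\beta_2,\qquad \epsilon\le\frac{\kappa^2}{N\eta},\qquad 8D^2\delta^2\le\eta\bar\eta. \tag{4}$$
The last condition says that the learning rate is large compared with $D\sqrt{1-\beta_2}$. The scaling $1-\beta_2=O(\eta^2)$ is also the one used in continuous-time analyses of Adam (Malladi et al., 2022; Li et al., 2025).

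**Notation.** We write $\langle\cdot\rangle$ for an average over $t=1,\dots,T$, $\mathbb E_t$ for the expectation given everything before batch $t$, and $f_t=f_{\theta_t}$. The letter $c$ denotes absolute constants. The letter $C$ denotes constants that are polynomial in $m,d',D,\eta^{\pm1},1/\kappa,1/\delta,1/(1-\beta_1)$ and in the bounds on the coefficients, the embedding and the initial moments. They do not depend on $T$ or $n$.

## 5 The learning rate bounds the effective width

Define the *cost* of weight $k$ at step $t$ by
$$b_{t,k}=\lambda_{t-1,k}+\mathbb E_t\Big[\frac{g_{t,k}^2}{\lambda_{t-1,k}+\delta|g_{t,k}|}\Big].$$
If $\delta$ is neglected, this is at least $2(\mathbb E_tg_{t,k}^2)^{1/2}$, whatever the value of the preconditioner. Our first result caps the total cost.

**Proposition 2.** *For every sample, with probability at least $1-C/T$ over the batches,*
$$\Big\langle\sum_{k=1}^Nb_{t,k}\Big\rangle\le\Gamma:=\frac{144}{\bar\eta}\Big(\langle\mathcal R_n(f_t)\rangle+\mathcal R_n(0)\Big).$$

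Each Adam step adds energy to a weighted norm of $\theta$, and only the term $g_t\cdot\theta_t$ can remove a significant part of it. By homogeneity, that term is controlled by the loss.

Next we relate cost to output. The *mass* of neuron $j$ is the average size of its contribution,
$$\nu_{t,j}=\frac1{\sqrt d}\,\mathbb E_n\big|a_j\phi(w_j\cdot U)\big|,$$
evaluated at $\theta_t$. Let $b_t^{(j)}$ be the total cost of its $d+d'$ weights, and let $\omega=\max(\sigma,1/d)$.

**Proposition 3.** *At every step, every neuron satisfies at least one of*
$$\nu_{t,j}\le\frac{B}{\kappa^2\omega\sqrt d}\,\big(b_t^{(j)}\big)^2,\qquad\qquad \nu_{t,j}\le\frac{2D\delta\sqrt B}{\kappa}\,b_t^{(j)} .$$

The firing probability does not appear in the first inequality. A neuron pays the square root of its mass, whether it fires often or rarely. The second inequality covers neurons that fire with probability below $1-\beta_2$, and its right-hand side vanishes as $\beta_2\to1$.

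For $\tau>0$, let $\tilde f_t$ be the subnetwork of neurons with $\nu_{t,j}>\tau$, and let $k_t$ be their number. This pruning uses only the training data. Set
$$K=\frac{B\,\Gamma^2}{\kappa^2\omega\sqrt d},\qquad\qquad \Delta=\frac{2D\delta\sqrt B\,\Gamma}{\kappa}. \tag{5}$$

**Theorem 4.** *With probability at least $1-C/T$, simultaneously for all $\tau>0$,*
$$\Big\langle\tau k_t+\frac1{\sqrt d}\,\mathbb E_n|f_t-\tilde f_t|\Big\rangle\le\sqrt{K\tau}+\Delta .$$

*Proof.* By the triangle inequality, the quantity being averaged is at most $\sum_j\min(\nu_{t,j},\tau)$. For a neuron satisfying the first inequality of Proposition 3, use $\min(\nu,\tau)\le\sqrt{\nu\tau}$. For the others, use $\min(\nu,\tau)\le\nu$. This gives
$$\sum_j\min(\nu_{t,j},\tau)\le\frac{\sqrt B}{\kappa}\Big(\sqrt{\frac{\tau}{\omega\sqrt d}}+2D\delta\Big)\sum_kb_{t,k}.$$
Average over $t$ and apply Proposition 2. ∎

Taking $\tau=\varepsilon^2/K$ with $\varepsilon\ge\Delta$ gives an average error of at most $2\varepsilon$, with at most $2K/\varepsilon$ neurons on average. If the run does no worse than the zero network, then $\Gamma\le288\,\mathcal R_n(0)/\bar\eta$, so
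$$K\le\frac{c\,\mathcal R_n(0)^2}{\kappa^2\omega(1-\beta_1)^2}\cdot\frac{B}{\eta^2\sqrt d}.$$
This bound does not grow with the width, the sample size, the training time or $D$. The size of the box enters through (4), the horizon $C$, and the remainder $\Delta$, which tends to zero as $\beta_2\to1$.

## 6 Implicit regularization and memorization

Let $\ell=d'\log(2nd)$ and $\rho\in(0,1)$. The probabilities below are over both the sample and the batches. The first theorem concerns the actual, unpruned network, through $F_t=f_t-\gamma_sY$.

**Theorem 5.** *Assume (2) and $n\ge1/r$. With probability at least $1-\rho-C/T$,*
$$\big\langle\mathrm{Rec}(F_t)\big\rangle\le c\sqrt{\frac{K\ell}{r'\chi n}}+\frac{\Delta}{r'}+\frac{e^{-\chi}}{\chi}+\frac{\log(2/\rho)}{\chi n}.$$

When $\chi$ and $d'$ are of order $d$ and the other parameters are fixed, the main term is of order
$$\frac1\eta\sqrt{\frac{B\log(2nd)}{n\sqrt d}}.$$
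A larger learning rate, a smaller batch, a larger sample and a higher dimension all reduce the bound.

For the second theorem, prune at level $\tau=\ell/n$. Let $\tilde F_t=\Pi(\tilde f_t-\gamma_sY)$, where $\Pi$ clips each coordinate to $[-1,1]$.

**Theorem 6.** *For every $p_{\rm true}$ on $[-1,1]^d$, with probability at least $1-\rho-C/T$,*
$$\frac12\big\langle\mathcal E(\tilde F_t)\big\rangle\le\big\langle\mathcal R_n(f_t)\big\rangle-\mathcal R_n^\circ+c\Big(\sqrt{\frac{K\ell}{n}}+\Delta+\frac{\log(2/\rho)}n\Big).$$

The left-hand side is nonnegative. Hence, up to the error term, the network stays on average as far from the empirical optimum in training risk as the true score does. If it attains the training risk of the true score, then the pruned network is close to the true score on fresh data.

**Generated samples.** In the example of Section 3, take $\mu_s=e^{-s}$, $\tilde\sigma_s^2=1-e^{-2s}$, and $s$ uniform on $[s_0,s_1]$. The population law $p_s$ of $Y$ has score $(\mu_sF^\circ/\alpha_s-y)/\sigma_s^2$. Replace $F^\circ$ by $\tilde F_t$, and run the backward diffusion from $\mathcal N(0,I_d)$ at level $s_1$ down to level $s_0$. Call the resulting law $\hat p_t$. The two drifts differ by a bounded function, so Girsanov's theorem gives, as in Song et al. (2021),
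$$\mathrm{KL}(p_{s_0}\,\|\,\hat p_t)\le\mathrm{KL}\big(p_{s_1}\,\|\,\mathcal N(0,I_d)\big)+\frac{4d(s_1-s_0)}{\tilde\sigma_{s_0}^4}\,\mathcal E(\tilde F_t).$$
When this is small, Pinsker's inequality shows that a generated point falls near the training set about as often as a fresh point does.

**Comparison with SGD.** For SGD, the identity $|\theta_{t+1}|^2=|\theta_t|^2-2\eta\,g_t\cdot\theta_t+\eta^2|g_t|^2$ caps $\sum_kg_{t,k}^2$ at order $1/\eta$, on average over a bounded run. The next example shows that this cap says nothing about memorization in high dimension.

**Proposition 7.** *Let $p_{\rm true}$ be uniform on $\{\pm1\}^d$. Use one noise level, with $\mu=\sigma=\alpha=1$, $\gamma=0$, $\kappa\le1$, $U=(Y,1)$ and $B=1$. Then (2) holds with $r=1/200$ and $\chi=d/25$. Moreover, there is an absolute constant $c$ such that, if $d\ge c$ and $n\le e^{d/c}$, the following holds with probability at least $1-e^{-d/c}$. Some network of width $n$, with weights bounded by $d^{1/4}$, has $\mathrm{Rec}\ge1-e^{-d/c}$, and its stochastic gradient satisfies*
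$$\sum_k\mathbb E_ng_k^2\le\frac c{\sqrt d},\qquad\qquad\sum_k\big(\mathbb E_ng_k^2\big)^{1/2}\le c\,\sqrt n\,d^{1/4}.$$

The cap for SGD thus admits the memorization of exponentially many points. The cap for Adam admits it up to $n\asymp1/(\eta^2\sqrt d)$, which matches the threshold in Theorem 5 up to a logarithm. These are statements about the two caps. We do not claim that a trajectory reaches this network.

## 7 Conclusion

In high dimension, the protection offered by a large learning rate depends on how the optimizer treats rarely firing neurons. Adam with a long second-moment memory limits a two-layer denoiser to an effective width of order $B/\eta^2$, which rules out memorization at polynomial sample sizes.

Several questions remain. Our bounds are time averages, and we do not prove that the surviving neurons fit the data. The bounds degrade as the dequantization level tends to zero, and they give nothing when $D\sqrt{1-\beta_2}$ is large compared with $\eta$. Finally, the proof of Proposition 2 uses only homogeneity and boundedness, so it applies to deeper homogeneous networks. Turning it into a pruning guarantee there would require a new argument.

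## Appendix A. Auxiliary results

The first lemma is deterministic and concerns a single weight.

**Lemma 8.** *Assume (4). Let $g_1,\dots,g_T$ be real numbers, and define $\bar g_t,v_t,\lambda_t$ by (3). Suppose that, for some $1\le S\le T$, the numbers $\theta_1,\dots,\theta_S\in[-D,D]$ obey (3) for $t<S$, and $g_t=0$ for $t>S$. Let $G=\max(\epsilon,|\bar g_0|,\sqrt{v_0},\max_t|g_t|)$. Then*
$$\sum_{t=1}^T\Big(\frac{g_t^2}{\lambda_t}+\lambda_{t-1}\Big)\le\frac{24}{\bar\eta}\sum_{t=1}^Sg_t\theta_t+5\epsilon T+CG .$$

*Proof.* Put $Q=\sum_{t\le T}g_t^2/\lambda_t$ and $L=\sum_{t\le T}\lambda_{t-1}$. We use the elementary bounds
$$|\bar g_t|\le G,\qquad\lambda_t\le2G,\qquad\lambda_t\ge\sqrt{\beta_2}\,\lambda_{t-1},\qquad\frac{g_t^2}{\lambda_t}\le\frac G\delta,\qquad\frac{\delta^2}2\le1-\sqrt{\beta_2}\le\delta^2 .$$

*Step 1: $Q$ controls $L$.* We have
$$\frac{\delta^2g_t^2}{\lambda_t}=\frac{v_t-\beta_2v_{t-1}}{\lambda_t}\ge\frac{v_t}{\lambda_t}-\sqrt{\beta_2}\,\frac{v_{t-1}}{\lambda_{t-1}}.$$
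Summing gives $\delta^2Q\ge\frac{\delta^2}2\sum_{t\le T}v_{t-1}/\lambda_{t-1}-G$. Since $v_t/\lambda_t\ge\lambda_t-2\epsilon$,
$$Q-L/2\ge-\epsilon T-G/\delta^2. \tag{6}$$

*Step 2: the energy identity.* Substitute $(1-\beta_1)g_t=\bar g_t-\beta_1\bar g_{t-1}$ and shift the index:
$$\sum_{t<S}g_t\theta_t=\sum_{t<S}\frac{\bar g_t(\theta_t-\beta_1\theta_{t+1})}{1-\beta_1}+\frac{\beta_1}{1-\beta_1}\big(\bar g_{S-1}\theta_S-\bar g_0\theta_1\big).$$
The update rule gives
$$\frac{\bar g_t(\theta_t-\beta_1\theta_{t+1})}{1-\beta_1}=\bar g_t\theta_t+\frac{\beta_1\eta}{1-\beta_1}\frac{\bar g_t^2}{\lambda_t},\qquad\quad \bar g_t\theta_t=\frac\eta2\frac{\bar g_t^2}{\lambda_t}-\frac{\lambda_t}{2\eta}\big(\theta_{t+1}^2-\theta_t^2\big).$$
Adding the term $t=S$, which is at least $-GD$, we obtain
$$\sum_{t\le S}g_t\theta_t\ge\frac\eta2\,\frac{1+\beta_1}{1-\beta_1}\sum_{t<S}\frac{\bar g_t^2}{\lambda_t}-\frac1{2\eta}\sum_{t<S}\lambda_t\big(\theta_{t+1}^2-\theta_t^2\big)-CG. \tag{7}$$

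*Step 3: the two sums in (7).* Summation by parts gives
$$\sum_{t<S}\lambda_t\big(\theta_{t+1}^2-\theta_t^2\big)=\lambda_{S-1}\theta_S^2-\lambda_0\theta_1^2+\sum_{t<S}(\lambda_{t-1}-\lambda_t)\theta_t^2\le2GD^2+\delta^2D^2L .$$
By Cauchy–Schwarz, $(1-\beta_1)^2g_t^2\le(1+\beta_1)(\bar g_t^2+\beta_1\bar g_{t-1}^2)$. Also $\beta_1/\lambda_t\le1/\lambda_{t-1}$, because $\beta_1^2\le\beta_2$. Summing over $2\le t<S$, and bounding the terms $t=1$ and $t=S$ of $Q$ by $G/\delta$, gives
$$(1-\beta_1)^2\,(Q-2G/\delta)\le2(1+\beta_1)\sum_{t<S}\frac{\bar g_t^2}{\lambda_t}.$$

Insert both bounds in (7), and use $\delta^2D^2/(2\eta)\le\bar\eta/16$:
$$\frac1{\bar\eta}\sum_{t\le S}g_t\theta_t\ge\frac Q4-\frac L{16}-CG=\frac{Q+L}{24}+\frac5{24}\Big(Q-\frac L2\Big)-CG .$$
The claim follows from (6). ∎

Let $\mathcal G_k$ be the class of maps $(s,Y)\mapsto\Pi(f(U)-\gamma_sY)$, where $f$ is a network with at most $k$ neurons and arbitrary weights.

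**Lemma 9.** *There is an absolute constant $c_0$ with the following property. For every $k\ge0$ and all inputs $(s_i,Y_i)_{i\le n}$, the arrays $(H(s_i,Y_i))_{i\le n}$, $H\in\mathcal G_k$, are covered within $1/n$ in supremum norm by at most $e^{c_0k\ell}$ arrays.*

*Proof.* The case $k=0$ is trivial. By Warren's theorem, in the form of Goldberg and Jerrum (1995), $M\ge q$ polynomials of degree at most two in $q$ variables realize at most $(16eM/q)^q$ sign vectors in $\{-1,0,1\}^M$. If $M<q$, they realize at most $3^q$.

The $nk$ preactivations are linear in $kd'$ variables, so there are at most $(16en)^{kd'}$ activation patterns. Given a pattern, each of the $nd$ unclipped outputs is a polynomial of degree at most two in at most $2kd'$ variables. Comparing each output with the $2n+1$ multiples of $1/n$ in $[-1,1]$ produces at most $(48en^2d)^{2kd'}$ sign vectors. Two networks with the same pattern and the same sign vector have clipped outputs within $1/n$ of each other. ∎

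The last lemma is Theorem 11.4 of Györfi et al. (2002), with their parameters $B=1$, $\epsilon=1/2$, $\alpha=2u$ and $\beta=80/n$.

**Lemma 10.** *Let $(X_i,W_i)_{i\le n}$ be i.i.d. copies of $(X,W)$, with $|W|\le1$ and $f^\circ=\mathbb E[W\mid X]$. Let $\mathcal F$ be a class of $[-1,1]$-valued functions whose empirical $L^1$ covering number at radius $2/n$ is at most $\mathcal N$ on every set of $n$ points. Define*
$$\Xi=\sup_{f\in\mathcal F}\Big\{\frac12\mathbb E\big(f(X)-f^\circ(X)\big)^2-\frac1n\sum_i\Big[\big(f(X_i)-W_i\big)^2-\big(f^\circ(X_i)-W_i\big)^2\Big]\Big\}.$$
*Then $\mathbb P(\Xi>u+40/n)\le14\,\mathcal Ne^{-nu/1284}$ for all $u>0$.*

Integrating this tail bound gives $\mathbb E\,e^{n\Xi/2568}\le16\,\mathcal N$.

## Appendix B. Proofs of the results of the main text

### B.1 Proof of Proposition 2

Apply Lemma 8 to each weight. Take $S$ to be the step at which its neuron overflows, or $S=T$ if there is no such step up to time $T$. A neuron set to zero has zero gradient, so the hypotheses hold. Let
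$$X_t=\sum_k\frac{g_{t,k}^2}{\lambda_{t-1,k}+\delta|g_{t,k}|}-\frac{24}{\bar\eta}\,g_t\cdot\theta_t .$$
Since $\lambda_{t,k}\le\lambda_{t-1,k}+\delta|g_{t,k}|$, summing the lemma over $k$ gives
$$\sum_{t\le T}\Big(X_t+\sum_k\lambda_{t-1,k}\Big)\le5N\epsilon T+CG,$$
where $G$ now denotes the maximum over all weights.

The weights are bounded and $(U,Z)$ has bounded moments of every order, so $\mathbb E_t|g_t|^2\le C$. Each fraction in $X_t$ is at most $|g_{t,k}|/\delta$, so $\mathbb E_tX_t^2\le C$. Hence both $G$ and the martingale $M_T=\sum_{t\le T}(X_t-\mathbb E_tX_t)$ have second moment at most $CT$. By Chebyshev's inequality, $CG-M_T\le T\kappa^2/\bar\eta$ with probability at least $1-C/T$. On this event, using $N\epsilon\le\kappa^2/\bar\eta$ and $\kappa^2\le\mathcal R_n(0)$,
$$\Big\langle\sum_kb_{t,k}\Big\rangle\le\frac{24}{\bar\eta}\big\langle\mathbb E_t[g_t\cdot\theta_t]\big\rangle+\frac{6\,\mathcal R_n(0)}{\bar\eta}.$$

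By homogeneity, $\sum_k\theta_k\partial_kf_\theta=2f_\theta$. Moreover $f\cdot(f-Z)\le\frac32|f-Z|^2+\frac12|Z|^2$. Therefore
$$\mathbb E_t[g_t\cdot\theta_t]=\frac4d\,\mathbb E_n[f_t\cdot(f_t-Z)]\le6\,\mathcal R_n(f_t)+2\,\mathcal R_n(0),$$
which proves the claim. ∎

### B.2 Proof of Proposition 3

Fix $t$ and $j$, and drop the index $t$. Let $A=\{w_j\cdot U>0\}$ and $\pi=\mathbb P_n(A)$.

*One weight.* Let $k$ be a weight of neuron $j$. The vector $J(U)=\partial_kf_\theta(U)$ vanishes outside $A$. Write
$$\lambda=\lambda_{t-1,k},\qquad\psi(z)=\frac{z^2}{\lambda+\delta|z|},\qquad h=\mathbb E_t\psi(g_k),$$
so that $b_k=\lambda+h$. The function $\psi$ is even, convex and increasing on $[0,\infty)$, and $z\mapsto\psi(\sqrt z)$ is concave.

Condition on the whole batch except the vectors $\xi_b$. Then $g_k$ is Gaussian, with variance at least
$$\frac1B\sum_bq^2|J(U_b)|^2,\qquad q=\frac{2\kappa}{d\sqrt B}.$$
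Since $\psi$ is even and convex, removing the mean of $g_k$ can only decrease the expectation of $\psi(g_k)$. Monotonicity and concavity in the variance then give
$$h\ge\mathbb E\psi(W),\qquad W=q\,|J(U)|\,|\xi_0|,$$
where $U$ is drawn from $\mathbb P_n$ and $\xi_0$ is an independent standard Gaussian variable. By Cauchy–Schwarz,
$$(\mathbb EW)^2\le\mathbb E\psi(W)\;\mathbb E\big[(\lambda+\delta W)\mathbf 1_A\big]\le h\,(\lambda\pi+\delta\,\mathbb EW).$$
Thus $\mathbb EW\le\sqrt{h\lambda\pi}+\delta h\le(\sqrt\pi+\delta)\,b_k$. With $\varkappa=\mathbb E|\xi_0|>0.79$, this reads
$$\frac{2\varkappa\kappa}{d\sqrt B}\,\mathbb E_n|J(U)|\le(\sqrt\pi+\delta)\,b_k. \tag{8}$$

*Outer weights.* Here $|J|=\phi(w_j\cdot U)$. Let $b^{\rm out}$ be the total cost of the $d$ outer weights. Summing (8) over them gives
$$\frac\kappa{\sqrt B}\,\mathbb E_n\phi(w_j\cdot U)\le(\sqrt\pi+\delta)\,b^{\rm out}. \tag{9}$$

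*Inner weights.* Here $|J|=|a_j|\,|U_l|\,\mathbf 1_A$ for $l=1,\dots,d'$. Let $u$ be a unit vector parallel to the part of $w_j$ that multiplies $Y$, chosen arbitrarily if that part is zero. Given $(x,s,u\cdot\zeta)$, the event $A$ is determined, and $Y_l$ is Gaussian with standard deviation $\sigma_s(1-u_l^2)^{1/2}\ge\sigma(1-u_l^2)$. Counting also the constant coordinate of $U$,
$$\mathbb E_n\big[\|U\|_1\mathbf 1_A\big]\ge\pi\big(1+\varkappa\sigma(d-1)\big)\ge\varkappa\,\omega d\,\pi .$$
Let $b^{\rm in}$ be the total cost of the inner weights. Summing (8) over them and using $2\varkappa^2>1$ gives
$$\frac{\kappa\omega}{\sqrt B}\,|a_j|\,\pi\le(\sqrt\pi+\delta)\,b^{\rm in}. \tag{10}$$

*Conclusion.* If $\pi\ge\delta^2$, then $(\sqrt\pi+\delta)^2\le4\pi$. Multiplying (9) and (10) yields
$$\nu_j=\frac{|a_j|\,\mathbb E_n\phi(w_j\cdot U)}{\sqrt d}\le\frac{4B\,b^{\rm out}b^{\rm in}}{\kappa^2\omega\sqrt d}\le\frac{B\,(b^{\rm out}+b^{\rm in})^2}{\kappa^2\omega\sqrt d}.$$
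If $\pi<\delta^2$, then (9) and $|a_j|\le D\sqrt d$ yield $\nu_j\le2D\delta\sqrt B\,b^{\rm out}/\kappa$. ∎

### B.3 Proof of Theorem 5

Attach to each $x_i$ one independent example $(s_i,Y_i,V_i)$, with $s_i$ conditioned to lie in $I$. Fix $k$. For $H\in\mathcal G_k$, let $n_H$ be the number of indices $i$ with $\|H(s_i,Y_i)-V_i\|_1\le2rd$.

Condition on the inputs $(s_i,Y_i)_{i\le n}$, and take the cover of Lemma 9. Since $1/n\le r$, each $n_H$ is at most the number of $i$ with $\|z_i-V_i\|_1\le3rd$, for some array $(z_i)$ of the cover. These events are conditionally independent. Their conditional probabilities are bounded by i.i.d. functions of the inputs, whose mean is at most $e^{-2\chi}$ by (2). Hence
$$\mathbb E\sup_{H\in\mathcal G_k}e^{\chi n_H}\le e^{c_0k\ell}\,(1+e^{-\chi})^n .$$

The expectation of $n_H$ given the sample is $n\,\mathbb P_n(\|H-V\|_1\le2rd\mid s\in I)$. By Jensen's inequality, the same bound holds with this quantity in place of $n_H$. Apply Markov's inequality at level $\rho\,2^{-k-1}$ and take a union bound over $k\ge0$. With probability at least $1-\rho$, for all $k$ and all $H\in\mathcal G_k$,
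$$\mathbb P_n\big(\|H-V\|_1\le2rd\ \big|\ s\in I\big)\le\frac{e^{-\chi}}\chi+\frac{(c_0+1)k\ell+\log(2/\rho)}{\chi n}. \tag{11}$$

Prune at level $\tau=(c_0+1)r'\ell/(\chi n)$, and let $H_t=\Pi(\tilde f_t-\gamma_sY)\in\mathcal G_{k_t}$. Clipping does not increase the distance to $V\in[-1,1]^d$. So $\|F_t-V\|_1\le rd$ implies that $\|H_t-V\|_1\le2rd$ or $\|f_t-\tilde f_t\|_1>rd$. Bound the first event by (11) and the second by Markov's inequality:
$$\mathrm{Rec}(F_t)\le\frac1{r'}\Big(\tau k_t+\frac1{\sqrt d}\,\mathbb E_n|f_t-\tilde f_t|\Big)+\frac{e^{-\chi}}\chi+\frac{\log(2/\rho)}{\chi n}.$$
Average over $t$ and apply Theorem 4. ∎

### B.4 Proof of Theorem 6

Attach to each $x_i$ one independent example, now without conditioning on $I$. Fix $k$. For each output coordinate $l$, apply Lemma 10 with $X=(s,Y)$, $W=V_l$, and $\mathcal F$ the $l$-th coordinate of $\mathcal G_k$. By Lemma 9, the resulting supremum satisfies $\mathbb E\,e^{n\Xi_l/2568}\le16e^{c_0k\ell}$.

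Write $\mathcal L_n(F)=\frac1d\mathbb E_n|F-V|^2$, and let
$$\Xi^{(k)}=\sup_{H\in\mathcal G_k}\Big\{\frac12\mathcal E(H)-\mathcal L_n(H)+\mathcal L_n(F^\circ)\Big\}.$$
This is at most the conditional expectation of $\frac1d\sum_l\Xi_l$ given the sample. By convexity, $\mathbb E\,e^{n\Xi^{(k)}/2568}\le16e^{c_0k\ell}$. Markov's inequality and a union bound, as in (11), show that with probability at least $1-\rho$,
$$\Xi^{(k)}\le c\,\frac{k\ell+\log(2/\rho)}n\qquad\text{for all }k\ge0 .$$

For $v\in[-1,1]$, the map $z\mapsto(z-v)^2$ is $4$-Lipschitz on $[-1,1]$. Hence
$$\mathcal L_n(\tilde F_t)\le\mathcal L_n(\Pi F_t)+\frac4d\,\mathbb E_n\|f_t-\tilde f_t\|_1\le\mathcal L_n(F_t)+\frac4{\sqrt d}\,\mathbb E_n|f_t-\tilde f_t|.$$
Now $\tilde F_t\in\mathcal G_{k_t}$, $\tau=\ell/n$, and $\mathcal L_n(F_t)-\mathcal L_n(F^\circ)=\mathcal R_n(f_t)-\mathcal R_n^\circ$. Therefore
$$\frac12\mathcal E(\tilde F_t)\le\mathcal R_n(f_t)-\mathcal R_n^\circ+c\Big(\tau k_t+\frac1{\sqrt d}\,\mathbb E_n|f_t-\tilde f_t|+\frac{\log(2/\rho)}n\Big).$$
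Average over $t$ and apply Theorem 4. ∎

### B.5 Proof of Proposition 7

*Condition (2).* A vertex within $\ell_1$-distance $3rd$ of $z$ differs from $\mathrm{sign}(z)$ in at most $3rd$ coordinates. For $3r=0.015$, the binary entropy bound shows that there are at most $e^{0.08d}$ such vertices. The largest posterior probability of a vertex has mean $\Phi(1)^d\le e^{-0.17d}$, where $\Phi$ is the Gaussian distribution function. The left-hand side of (2) is thus at most $e^{-0.09d}\le e^{-2d/25}$.

*The network.* By Hoeffding's inequality, with probability at least $1-n^2e^{-d/32}$ we have $x_i\cdot x_j\le d/4$ for all $i\ne j$. Set
$$a_i=d^{-1/4}x_i,\qquad w_i\cdot U=2d^{-3/4}\,(x_i\cdot Y-d/2).$$
Consider an example built from $x_i$. Outside an event of probability at most $ne^{-d/32}$, neuron $i$ fires and no other neuron does. With $N_0=x_i\cdot\zeta/\sqrt d\sim\mathcal N(0,1)$, we then have
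$$\phi(w_i\cdot U)=d^{1/4}\Big(1+\frac{2N_0}{\sqrt d}\Big),\qquad f(U)=\Big(1+\frac{2N_0}{\sqrt d}\Big)x_i .$$
This gives $\mathrm{Rec}\ge1-ne^{-d/32}-2e^{-r^2d/8}$.

*The gradient.* On the same event, only the weights of neuron $i$ have nonzero derivatives. With $N_1=x_i\cdot\xi/\sqrt d$, these are
$$\frac2d\Big(\frac{2N_0x_{i,l}}{\sqrt d}-\kappa\xi_l\Big)\phi(w_i\cdot U)\qquad\text{and}\qquad\frac2d\,d^{1/4}\,(2N_0-\kappa N_1)\,U_l .$$
Each has second moment $O(d^{-3/2})$, and $x_i$ is drawn with probability $1/n$. By Cauchy–Schwarz, the exceptional event adds at most $(nd)^{O(1)}e^{-d/64}$ to each second moment. This is below $1/(nd^{3/2})$ when $c$ is large. So each of the $n(2d+1)$ weights has $\mathbb E_ng_k^2=O(1/(nd^{3/2}))$, and both bounds follow. ∎
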